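# Tight Bounds and a Parameter-Free Algorithm for Stochastic Complementary Composite Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a weakly smooth convex function, accessed through stochastic gradients, plus a known uniformly convex regularizer. For this model, d'Aspremont, Guzmán and Lezane gave an accelerated method that is nearly optimal in expectation. Under their light-tail assumption, we determine the oracle complexity up to constant factors, jointly in the accuracy, confidence level, initial distance, smoothness, curvature and noise level. The cost of initialization is doubly logarithmic. The cost of confidence is additive and linear in $\ln(1/\delta)$, and the domain may be unbounded. The bound is attained by a method that knows none of the problem's constants or exponents, nor the norm. The same method is optimal at constant confidence under any finite noise moment of order $s\in(1,2]$. For Hölder continuous gradients and small target errors, a truncated variant is optimal at every confidence level. All lower bounds hold for randomized algorithms.

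## 1. Introduction

Many estimators are defined by adding a penalty to an expected loss, which leads to the problem
$$\min_{x\in\mathcal X}\ \Psi(x):=F(x)+H(x).\tag{1.1}$$
In the *complementary composite* model [1, 2], the convex loss $F$ is $(L,\kappa)$-weakly smooth and the regularizer $H$ is $(\mu,q)$-uniformly convex, both with respect to an arbitrary norm on $\mathbb R^d$. A typical example is a smooth loss penalized by a multiple of $\|x\|_q^q$ with $q>2$. As in the main theorem of [1], we assume
$$1<\kappa\le2\le q<\infty,\qquad \kappa<q,\qquad p:=\frac q{q-1}.$$

D'Aspremont, Guzmán and Lezane [1] solve (1.1) by a restarted accelerated mirror-descent method, ACSMD. The two polynomial terms of its in-expectation complexity are optimal. Three questions remain:

- Its initialization cost has no matching lower bound.
- Its high-probability bound needs light tails and a bounded domain, and exceeds the known lower bound.
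- Its step-sizes and restarts depend on $L,\mu,\kappa,q$.

This paper addresses all three.

### 1.1. Contributions

Let $\epsilon$ be the target error, $\delta$ the failure probability, $\sigma$ the noise level, and $R$ a bound on the distance from the starting point to the minimizer. Set
$$R_\epsilon=\Big(\frac\epsilon\mu\Big)^{1/q},\quad R_L=\Big(\frac L\mu\Big)^{\frac1{q-\kappa}},\quad \epsilon_L=\mu R_L^q,\quad \theta=\frac{\kappa-1}{q-1},\quad a=\frac{q\kappa+\kappa-q}{q-\kappa}.$$
With $\ln_+=\max\{\ln,0\}$, our bounds are expressed through
$$N_{\rm init}=\frac1{\ln(1/\theta)}\ln\frac{1+\ln_+(R/R_L)}{1+\ln_+(R_\epsilon/R_L)},\qquad N_{\rm det}=\Big(\frac{\epsilon_L}\epsilon\Big)^{1/a},\qquad S=\frac{\sigma}{\mu^{1/q}\epsilon^{1/p}},\qquad k=\ln\frac1\delta .$$
Here $N_{\rm det}$ and $S^q=\frac\sigma\mu(\frac\sigma\epsilon)^{q-1}$ are the deterministic and stochastic costs of [1]. For a moment order $s\in(1,2]$ we write $s'=s/(s-1)$. Throughout, $c$, $C$ and the constants in $O,\Omega,\Theta$ depend only on $q,\kappa,s$.

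**Theorem 1.1.** *Let $L,\mu,\epsilon>0$, $\sigma\ge0$, $R\ge4R_\epsilon$ and $0<\delta\le1/8$.*

*(a) Under light tails (Assumption 2), the oracle complexity of (1.1) is*
$$\Theta\big(1+N_{\rm init}+N_{\rm det}+S^q+(S^2+S^p)\,k\big).$$
*It is attained by Algorithm 1, which needs only a starting point and a query budget.*

*(b) Under a finite $s$-th moment (Assumption 1), the complexity at $\delta=1/8$ is*
$$\Theta\big(1+N_{\rm init}+N_{\rm det}+S^q+S^{s'}\big),$$
*and the same algorithm attains it. If $s\ge p$, this order of queries also gives expected error at most $\epsilon$.*

*(c) Under Assumption 1 and the Hölder condition (2.1), the complexity is*
$$\Omega\big(1+N_{\rm init}+N_{\rm det}+S^q+S^{s'}k\big)\quad\text{and}\quad O\big(Qk+N_{\rm det}+S^q+S^{s'}k\big),$$
*where $Q=1+N_{\rm init}+(\epsilon_L/\epsilon)^{1/p}$. If $\sigma>0$, these bounds match for all $\epsilon$ below a threshold independent of $\delta$.*

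| Complexity | Initialization cost | Deterministic cost | Stochastic cost |
|---|---|---|---|
| ACSMD [1], light tails, bounded domain | $(L/\mu)^{1/q}\log(V_0/\epsilon)$ | $N_{\rm det}$ | $S^qk^{q-1}+(\sigma R_{\mathcal X}k/\epsilon)^2$ |
| Algorithm 1, light tails | $N_{\rm init}$ | $N_{\rm det}$ | $S^q+(S^2+S^p)k$ |
| Lower bound, light tails | $N_{\rm init}$ | $N_{\rm det}$ | $S^q+(S^2+S^p)k$ |
| Algorithm 2, $s$-th moment and (2.1) | $Qk$ | $N_{\rm det}$ | $S^q+S^{s'}k$ |
| Lower bound, $s$-th moment | $N_{\rm init}$ | $N_{\rm det}$ | $S^q+S^{s'}k$ |

*Table 1. High-probability complexities, up to constants. $R_{\mathcal X}$ is the diameter of $\mathcal X$ and $V_0$ is the initial Bregman divergence. Each of the $\log(V_0/\epsilon)$ restarts of ACSMD costs at least one query.*

**Upper Bounds.** Since the initial distance is at most $(qV_0/\mu)^{1/q}$, our initialization cost is $O(\log\log(V_0/\epsilon))$, with no factor depending on $L/\mu$. It also stays bounded as $\epsilon\to0$. Two cases show the gain in the stochastic cost:

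- For $q=2$, it drops from $\epsilon^{-2}k^2$ to $\epsilon^{-1}k$.
- For $q=4$, it drops from $\epsilon^{-3}k^3$ to $\epsilon^{-3}+\epsilon^{-3/2}k$.

In general, when $q>2$, confidence changes only the constant as long as $k\le S^{q-2}$.

The proof has three ingredients. A fixed-point iteration contracts the logarithm of the error, which makes restarts unnecessary. A single schedule, of order $T/t^2$, is optimal for all exponents at once. Finally, the $p$-th root of the potential satisfies a linear recursion in which the noise is tested against bounded vectors. This reduces every probabilistic guarantee to a scalar martingale inequality.

**Lower Bounds.** We show that $N_{\rm init}-O(1)$ queries are necessary, using a chain whose minimizer has coordinates on doubly exponentially separated scales. Under (2.1), this matches the initialization cost including its leading constant. We also prove the stochastic lower bounds with light-tailed noise, a case not covered by the heavy-tailed instance of [1].

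**Scope.** The complexity is a worst case over dimensions, norms and regularizers. The case $\kappa=q=2$ is excluded. Algorithm 2 uses the problem parameters, and part (c) can leave a gap when $Q\gg S^{s'}$.

### 1.2. Related Work

The closest works are [1] and the deterministic study of Diakonikolas and Guzmán [2], which contains a lower bound of order $N_{\rm det}$. Our averaging recursion is accelerated regularized dual averaging [2, 3, 4] with the initial proximal term removed. The schedule, the warm-up and the analysis are what differ here. Lezane, Guzmán and d'Aspremont [5] use problem-independent step-sizes with a Euclidean quadratic regularizer. Their bounds are in expectation, and their accelerated result assumes a bounded domain.

Adaptation to unknown uniform convexity or growth, up to logarithmic factors, appears in [6, 7]. See [8] for recent parameter-free results with exact oracles. Open-loop Frank–Wolfe schedules that adapt to unknown exponents up to logarithms are studied in [9]. Uniformly convex mirror maps are used against heavy-tailed noise in [10].

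For Euclidean strongly convex problems with bounded noise, the rate $\ln(1/\delta)/T$ is known [11]. Diameter-free bounds for convex problems with sub-Gaussian noise are given in [12]. Sharp heavy-tailed statistical rates for Lipschitz losses with Euclidean strongly convex regularizers were obtained in [13, 14]. These papers do not treat regularizers of degree $q>2$. Truncation around a reference gradient is due to Nazin et al. [15], and the median we use comes from [16, 17]. Deriving vector tail bounds from a pathwise inequality and scalar concentration is an idea we take from [18].

Our lower bounds use local smoothing [19], randomly hidden chains [20], coordinate oracles [21], and the Bernoulli oracle of [1, 16]. Bai and Bullins [22] prove a doubly logarithmic lower bound of a different kind. It concerns the accuracy of high-order methods when the smoothness exponent exceeds $q$.

## 2. Preliminaries

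Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. Let $H$ be proper, lower semicontinuous and convex, with value $+\infty$ outside $\mathcal X$.

**Definition 2.1 (Uniform convexity).** $H$ is $(\mu,q)$-uniformly convex if $H(x)\ge H(y)+\langle h,x-y\rangle+\frac\mu q\|x-y\|^q$ for all $x,y$ and all $h\in\partial H(y)$.

For a regularizer differentiable on $\mathcal X$, as in [1], it suffices to check $h=\nabla H(y)$.

**Definition 2.2 (Weak smoothness).** A differentiable convex $F$ is $(L,\kappa)$-weakly smooth on $\mathcal X$ if
$$D^F(x,y):=F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\tfrac L\kappa\|x-y\|^\kappa\qquad(x,y\in\mathcal X).$$

Where stated, we also assume
$$\|\nabla F(x)-\nabla F(y)\|_*\le2L\|x-y\|^{\kappa-1}\qquad(x,y\in\mathcal X).\tag{2.1}$$
This is automatic if $F$ is convex and weakly smooth on all of $\mathbb R^d$. Indeed, for $\|v\|=\|x-y\|$ we then have $\langle\nabla F(x)-\nabla F(y),v\rangle\le D^F(x+v,y)\le2L\|x-y\|^\kappa$.

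The algorithms access $H$ through the same subproblem as [1]. Define
$$Z(g)=\arg\min_x\{\langle g,x\rangle+H(x)\},\qquad B(x,g)=\langle g,x-Z(g)\rangle+H(x)-H(Z(g)).$$
Since $-g\in\partial H(Z(g))$,
$$B(x,g)\ge\tfrac\mu q\|x-Z(g)\|^q.\tag{2.2}$$
Let $x^\star$ be the minimizer of (1.1), $\Psi^\star$ its value, and $g^\star=\nabla F(x^\star)$. Then $x^\star=Z(g^\star)$ and $\Psi(x)-\Psi^\star\ge B(x,g^\star)$. Also, $B(x^\star,g)+B(Z(g),g^\star)=\langle g-g^\star,x^\star-Z(g)\rangle$. Hence
$$\Psi(x)-\Psi^\star\ge\tfrac\mu q\|x-x^\star\|^q,\qquad \mu\|Z(g)-x^\star\|^{q-1}\le q\|g-g^\star\|_*.\tag{2.3}$$
Our potential is $\Phi(x,g)=\Psi(x)-\Psi^\star+B(x^\star,g)$. For $z=Z(g)$, it satisfies
$$\Phi(z,g)=F(z)-F(x^\star)+\langle g,x^\star-z\rangle\le\langle\nabla F(z)-g,z-x^\star\rangle.\tag{2.4}$$
We will also use that, for $u,r\ge0$, $v>0$ and $0<b<q$,
$$ur^b-vr^q\le u^{q/(q-b)}v^{-b/(q-b)}.\tag{2.5}$$
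This holds because the left side is positive only when $r^{q-b}<u/v$.

### 2.1. The Stochastic Oracle Model

A query at $x\in\mathcal X$ returns a fresh sample $G(x)$ with mean $\nabla F(x)$. Write $\Delta(x)=G(x)-\nabla F(x)$.

**Assumption 1.** For some $s\in(1,2]$ and all $x\in\mathcal X$, $\mathbb E\|\Delta(x)\|_*^s\le\sigma^s$.

**Assumption 2.** For all $x\in\mathcal X$, $\mathbb E\exp(\|\Delta(x)\|_*^p/\sigma^p)\le2$.

For $\sigma=0$, both mean that the oracle is exact. The noise models of [1] are Assumption 1 with $s=p$, and Assumption 2, which implies it.

The *oracle complexity* is the least $N$ with the following property. For every dimension, norm, $\mathcal X$, $H$ and starting point $u_0\in\mathcal X$, some randomized algorithm with at most $N$ queries returns $\hat x\in\mathcal X$ such that $\mathbb P[\Psi(\hat x)-\Psi^\star>\epsilon]\le\delta$, for all admissible losses and oracles with $\|u_0-x^\star\|\le R$.

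Dividing $\Psi$ and $G$ by a positive constant changes neither the iterates below nor $R_L,R_\epsilon,S,N_{\rm det}$. We therefore take $\mu=1$ in the proofs of the upper bounds. Then $L=R_L^{q-\kappa}$ and $\epsilon_L=R_L^q$.

### 2.2. Warm-up scheme

The warm-up is the iteration
$$h_j=G(u_{j-1}),\qquad u_j=Z(h_j),\qquad j=1,\dots,n.\tag{2.6}$$
Put $\Delta_j'=h_j-\nabla F(u_{j-1})$. Let $\vartheta=\theta$ if (2.1) holds, and $\vartheta=\kappa/q$ otherwise. Define
$$I_n=\epsilon_L\max\{1,R/R_L\}^{q\vartheta^n}.$$

**Lemma 2.3.** *Let $\mu=1$. For every realization of the noise,*
$$\Phi(u_n,h_n)\le CI_n+C\sum_{j=1}^n2^{j-n}\|\Delta_j'\|_*^p.$$

*Proof.* Let $r_j=\|u_j-x^\star\|$, $P_0=R^q$, and $P_j=\Phi(u_j,h_j)$ for $j\ge1$. Then $r_j^q\le qP_j$. The identity in (2.4) gives
$$P_j=D^F(u_j,u_{j-1})-D^F(x^\star,u_{j-1})+\langle\Delta_j',x^\star-u_j\rangle\le2Lr_{j-1}^\kappa+2Lr_j^\kappa+\|\Delta_j'\|_*r_j.$$
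Under (2.1), the inequality in (2.4) gives the same bound with $2Lr_{j-1}^{\kappa-1}r_j$ as its first term.

Insert either bound into $P_j\le2P_j-r_j^q/q$, and apply (2.5) to each term containing $r_j$. Since $Lr^\kappa=\epsilon_L(r^q/\epsilon_L)^{\kappa/q}$ and $(Lr^{\kappa-1})^p=\epsilon_L(r^q/\epsilon_L)^\theta$, we get, for some $C_1\ge1$,
$$P_j\le C_1\epsilon_L\big[1+(P_{j-1}/\epsilon_L)^\vartheta\big]+C_1\|\Delta_j'\|_*^p.$$
Let $A=(2C_1)^{1/(1-\vartheta)}$ and $E_j=C_1\sum_{i\le j}2^{i-j}\|\Delta_i'\|_*^p$. We prove $P_j\le AI_j+E_j$ by induction. This is clear for $j=0$. By concavity and $I_{j-1}\ge\epsilon_L$,
$$\epsilon_L\big((AI_{j-1}+E_{j-1})/\epsilon_L\big)^\vartheta\le A^\vartheta I_j+A^{\vartheta-1}E_{j-1}.$$
As $\epsilon_L\le A^\vartheta I_j$, it follows that $P_j\le2C_1A^\vartheta I_j+\frac12E_{j-1}+C_1\|\Delta_j'\|_*^p=AI_j+E_j$. ∎

If $\vartheta^n\le\theta^{N_{\rm init}}$, then $\vartheta^n\ln_+(R/R_L)\le1+\ln_+(R_\epsilon/R_L)$. Therefore
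$$n\ge\frac{\ln(1/\theta)}{\ln(1/\vartheta)}N_{\rm init}\quad\Longrightarrow\quad I_n\le e^q\max\{\epsilon_L,\epsilon\}.\tag{2.7}$$

## 3. Algorithms

### 3.1. Parameter-Free Accelerated Method

**Algorithm 1.** *Input:* $u_0\in\mathcal X$ and integers $n,T\ge1$. By default, $n=T$.

1. *Warm-up.* Run (2.6), and set $g_0=h_n$.
2. *Averaging.* Set $x_0=z_0=Z(g_0)$. For $t=1,\dots,T$, compute
$$\begin{aligned}y_t&=(1-\tau_t)x_{t-1}+\tau_tz_{t-1},& G_t&=G(y_t),\\ g_t&=(1-\tau_t)g_{t-1}+\tau_tG_t,& z_t&=Z(g_t),\\ x_t&=(1-\tau_t)x_{t-1}+\tau_tz_t.\end{aligned}$$
3. Output $x_T$.

**Step-size Schedule.** For $0\le t\le T$, let $\tau_t=T/(t+\sqrt{2T})^2$. Thus $\tau_t\le\tau_0=1/2$.

The schedule damps the early steps faster than any power of their size.

**Lemma 3.1.** *Let $\Gamma_t=\prod_{i=t+1}^T(1-\tau_i/p)$. For each $b\ge0$ there is $C_b$ such that $\Gamma_t(T\tau_t)^b\le C_b$ for all $0\le t\le T$.*

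*Proof.* We have
$$\sum_{i=t+1}^T\tau_i\ge\int_t^T\frac{T\,du}{(u+\sqrt{2T})^2}-\frac12\ge\sqrt{T\tau_t}-\frac32.$$
Hence $\Gamma_t(T\tau_t)^b\le e^{3/2}\sup_{v\ge0}v^{2b}e^{-v/2}$. ∎

Write $\Phi_t=\Phi(x_t,g_t)$ and $\Delta_t=G_t-\nabla F(y_t)$. The next result is deterministic.

**Theorem 3.2.** *Let $\mu=1$, and run the averaging phase with arbitrary vectors $g_0,G_1,\dots,G_T$. For every $\rho\ge(\epsilon_LT^{-a})^{1/p}$,*
$$\Phi_T^{1/p}\le CT^{-a-1}\Phi_0^{1/p}+C\rho+\frac1T\sum_{t=1}^T\chi_t,\qquad \chi_t=\langle\Delta_t,v_t\rangle+C\min\Big\{\|\Delta_t\|_*,\frac{\|\Delta_t\|_*^p}{(T\rho)^{p-1}}\Big\},$$
*where $\|v_t\|\le C$ and $v_t$ does not depend on $G_t,\dots,G_T$.*

*Proof.* Fix $t$ and write $\tau=\tau_t$.

*Step 1: one iteration.* Convexity of $F$ and $H$ gives
$$\Psi(x_t)\le(1-\tau)\Psi(x_{t-1})+\tau\big[F(x^\star)+\langle\nabla F(y_t),z_t-x^\star\rangle+H(z_t)\big]+D^F(x_t,y_t).$$
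The definition of $g_t$ gives
$$B(x^\star,g_t)=(1-\tau)\big[B(x^\star,g_{t-1})-B(z_t,g_{t-1})\big]+\tau\big[\langle G_t,x^\star-z_t\rangle+H(x^\star)-H(z_t)\big].$$
Put $r=\|z_t-z_{t-1}\|$ and $Y=\tau\|\Delta_t\|_*$. Add the two relations, and use $\|x_t-y_t\|=\tau r$, (2.2) and $\tau\le1/2$:
$$\Phi_t\le(1-\tau)\Phi_{t-1}+\tau\langle\Delta_t,x^\star-z_{t-1}\rangle+Yr+L\tau^\kappa r^\kappa-\frac{r^q}{2q}.$$
Apply (2.5) twice with $v=1/(4q)$. Since $(4q)^{1/(q-1)}\le8$ and $q\kappa/(q-\kappa)=1+a$,
$$\Phi_t\le(1-\tau)\Phi_{t-1}+C\epsilon_L\tau^{1+a}+\tau\langle\Delta_t,x^\star-z_{t-1}\rangle+8Y^p.\tag{3.1}$$

*Step 2: taking the $p$-th root.* Define
$$V_t=\Phi_t+\rho^p,\qquad U=(1-\tau)V_{t-1}+\tau\rho^p\big(1+C(T\tau)^a\big),\qquad w_t=\frac{x^\star-z_{t-1}}{U^{1/q}}.$$
Then $U\ge\max\{\rho^p,V_{t-1}/2\}$, so (2.2) gives $\|w_t\|\le(2q)^{1/q}\le2$. Because $\epsilon_L\le\rho^pT^a$, (3.1) implies
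$$V_t\le U+U^{1/q}\tau\langle\Delta_t,w_t\rangle+8Y^p.$$
We claim that
$$V_t^{1/p}\le U^{1/p}+\frac\tau p\langle\Delta_t,w_t\rangle+13\min\{Y,\,Y^pU^{-1/q}\}.\tag{3.2}$$
If $Y^p\le U$, the minimum is its second entry, and (3.2) follows from the tangent bound $V_t^{1/p}\le U^{1/p}+\frac1pU^{-1/q}(V_t-U)$. If $Y^p>U$, the minimum is $Y$ and $V_t\le11Y^p$. Then $V_t^{1/p}\le11Y\le\frac\tau p\langle\Delta_t,w_t\rangle+13Y$. This proves (3.2).

The tangent bound at $V_{t-1}\ge\rho^p$ also gives
$$U^{1/p}\le(1-\tau/p)V_{t-1}^{1/p}+\tau\rho\big(1+C(T\tau)^a\big).$$

*Step 3: summation.* Combine the last bound with (3.2) and $U^{1/q}\ge\rho^{p-1}$, and unroll:
$$V_T^{1/p}\le\Gamma_0V_0^{1/p}+\sum_{t=1}^T\Gamma_t\Big[\tau_t\rho\big(1+C(T\tau_t)^a\big)+\frac{\tau_t}p\langle\Delta_t,w_t\rangle+13\min\Big\{\tau_t\|\Delta_t\|_*,\frac{\tau_t^p\|\Delta_t\|_*^p}{\rho^{p-1}}\Big\}\Big].$$
Set $v_t=T\Gamma_t\tau_tw_t/p$. The result follows from $V_0^{1/p}\le\Phi_0^{1/p}+\rho$ and Lemma 3.1 with $b\in\{1,p,1+a\}$. In particular, that lemma gives $\Gamma_0\le CT^{-a-1}$. ∎

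We now choose $\rho$. Let $\bar s=\min\{s,p\}$, whose conjugate exponent is $\nu=\max\{s',q\}$, and take
$$\rho=(\epsilon_LT^{-a})^{1/p}+\sigma T^{-1/\nu}.$$
Write $\mathbb E_{t-1}$ for expectation given the past, and suppose $\mathbb E_{t-1}\|\Delta_t\|_*^s\le\sigma^s$. The minimum in $\chi_t$ is at most $\|\Delta_t\|_*^{\bar s}/(T\rho)^{\bar s-1}$. Its conditional mean is therefore at most $\sigma^{\bar s}/(T\rho)^{\bar s-1}\le\rho$. Hence
$$\Phi_T^{1/p}\le CT^{-a-1}\Phi_0^{1/p}+C\rho+C\max_t\|\mathbb E_{t-1}\Delta_t\|_*+\frac{M_T}T,\tag{3.3}$$
where $M_T=\sum_t(\chi_t-\mathbb E_{t-1}\chi_t)$ is a scalar martingale and $|\chi_t|\le C\|\Delta_t\|_*$.

For general $\mu$, put $\epsilon_\sigma=\sigma^p/\mu^{p-1}$, so that $\epsilon_\sigma=S^p\epsilon$. Recall that $\Psi(x_T)-\Psi^\star\le\Phi_T$.

**Theorem 3.3.** *For all $n,T\ge1$, Algorithm 1 satisfies the following.*

*(i) Under Assumption 1,*
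$$\big(\mathbb E\,\Phi_T^{\bar s/p}\big)^{p/\bar s}\le C\Big(\frac{I_n}{T^a}+\frac{\epsilon_\sigma}{T^{p/\nu}}\Big).$$

*(ii) Under Assumption 2, for every $\delta\le1/8$, with probability at least $1-\delta$,*
$$\Phi_T\le C\frac{I_n}{T^a}+C\epsilon_\sigma\Big[\frac1{T^{p/q}}+\Big(\frac kT\Big)^{p/2}+\frac kT\Big].$$

*Proof.* In both cases $\mathbb E_{t-1}\Delta_t=0$, and the increments of $M_T$ are bounded in absolute value by $C(\|\Delta_t\|_*+\sigma)$.

(i) Lemma 2.3, subadditivity of the $p$-th root and Minkowski's inequality give
$$\|\Phi_0^{1/p}\|_{L^{\bar s}}\le C(I_n^{1/p}+\sigma).\tag{3.4}$$
Lemma A.1(i) gives $\|M_T/T\|_{L^{\bar s}}\le C\sigma T^{-1/\nu}$. Take $L^{\bar s}$ norms in (3.3), use $\epsilon_L\le I_n$, and raise to the power $p$.

(ii) The weights $2^{j-n-1}$ sum to less than one, so convexity gives
$$\mathbb E\exp\Big(\sum_j2^{j-n-1}\|\Delta_j'\|_*^p/\sigma^p\Big)\le2.$$
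By Lemma 2.3 and Markov's inequality, $\Phi_0\le C(I_n+\sigma^pk)$ with probability at least $1-\delta/2$.

By Jensen's inequality, the increments of $M_T/(C\sigma)$ satisfy the hypothesis of Lemma A.1(ii) when $C$ is large enough. Thus, with probability at least $1-\delta/2$,
$$M_T/T\le C\sigma\big[(k/T)^{1/2}+(k/T)^{1/p}\big].$$
Insert both estimates into (3.3) and raise to the power $p$. ∎

Take $n=T$. By (2.7), the term $CI_n/T^a$ is at most $\epsilon/2$ once $T$ exceeds a constant multiple of $1+N_{\rm init}+N_{\rm det}$. The noise terms in (ii) total at most $\epsilon/2$ once $T\ge C(S^q+S^2k+S^pk)$. This proves the upper bound in Theorem 1.1(a). Part (i) and Markov's inequality give the upper bounds in Theorem 1.1(b) in the same way.

**Remark 3.4.** Running the algorithm with $n=T=1,2,4,\dots$ and reporting the last completed output removes the need for a budget, at a constant-factor cost. Conversely, if the parameters are known and (2.1) holds, then $n=\lfloor N_{\rm init}\rfloor+1$ suffices, so $N_{\rm init}$ enters with coefficient one.

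### 3.2. Truncated Method

We now obtain high confidence from a moment bound alone. Because $\kappa<q$, one truncation center serves for the whole run.

**Algorithm 2.** *Input:* $u_0\in\mathcal X$, integers $m,n,T\ge1$, and $\Lambda>0$.

1. Run $m$ independent copies of (2.6). Query once at the last point of each, obtaining $\hat g_1,\dots,\hat g_m$.
2. For each $i$, find the smallest dual-norm ball centered at $\hat g_i$ that contains more than half of these vectors. Let $\hat g$ be a center with the least radius.
3. Run the averaging phase from $g_0=\hat g$. Use $G_t=G(y_t)$ if $\|G(y_t)-\hat g\|_*\le\Lambda$, and $G_t=\hat g$ otherwise. Output $x_T$.

**Theorem 3.5.** *Suppose Assumption 1 and (2.1) hold. Let $\delta\le1/8$, $T\ge k$, $m=\lceil8\ln(2/\delta)\rceil$ and*
$$\Lambda=C_2\big(\mu^{1/q}I_n^{1/p}+\sigma(T/k)^{1/s}\big),$$
*where $C_2$ is a sufficiently large constant. With probability at least $1-\delta$,*
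$$\Phi_T\le CI_n\Big[\frac1{T^a}+\Big(\frac kT\Big)^p\Big]+C\epsilon_\sigma\Big[\frac1{T^{p/q}}+\Big(\frac kT\Big)^{p/s'}\Big].$$

*Proof.* Let $\Lambda_0=I_n^{1/p}+\sigma$. Then $\Lambda_0\ge R_L^{q-1}$, so $L\le\Lambda_0^{1-\theta}$. By (2.1), for $x\in\mathcal X$ and $b>0$,
$$\|x-x^\star\|^{q-1}\le qb\quad\Longrightarrow\quad\|\nabla F(x)-g^\star\|_*\le2q\Lambda_0^{1-\theta}b^\theta.\tag{3.5}$$

*The center.* By (3.4) and Markov's inequality, with probability at least $3/4$ a given copy has $\Phi(u_n,h_n)^{1/p}\le C\Lambda_0$ and a last query with noise at most $8\sigma$. In that case (2.2) and (3.5) give $\|\hat g_i-g^\star\|_*\le C_3\Lambda_0$. Call such a copy good.

By Hoeffding's inequality, more than half of the copies are good, except with probability $e^{-m/8}\le\delta/2$. The selected ball then has radius at most $2C_3\Lambda_0$ and contains a good vector, so $\|\hat g-g^\star\|_*\le3C_3\Lambda_0$. Condition on such a $\hat g$. From (2.3), (2.4) and (3.5), we get $\Phi_0\le C\Lambda_0^p$.

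*The center remains valid.* Note that $\Lambda\ge C_2\Lambda_0$. Every $g_t$ lies within $\Lambda$ of $\hat g$, hence within $2\Lambda$ of $g^\star$. By (2.3) and convexity, all of $z_t,x_t,y_t$ lie in the ball $\{x:\|x-x^\star\|^{q-1}\le2q\Lambda\}$. Since $\theta<1$, (3.5) shows that, for large $C_2$,
$$\|\nabla F(y_t)-\hat g\|_*\le2q\Lambda_0^{1-\theta}(2\Lambda)^\theta+3C_3\Lambda_0\le\Lambda/2.$$

*The truncated noise.* Let $\Delta_t^\circ=G(y_t)-\nabla F(y_t)$. A sample is replaced only if $\|\Delta_t^\circ\|_*>\Lambda/2$, and then $\|\Delta_t\|_*\le\Lambda/2$. Therefore
$$\|\Delta_t\|_*\le\min\{\|\Delta_t^\circ\|_*,2\Lambda\},\qquad\|\mathbb E_{t-1}\Delta_t\|_*\le4\sigma^s\Lambda^{1-s},\qquad\mathbb E_{t-1}\|\Delta_t\|_*^2\le2\sigma^s\Lambda^{2-s}.$$
In particular, (3.3) applies. By Lemma A.1(iii), with probability at least $1-\delta/2$,
$$\frac{M_T}T\le C\sqrt{\frac{\sigma^s\Lambda^{2-s}k}T}+C\frac{\Lambda k}T\le C\Big(\sigma^s\Lambda^{1-s}+\frac{\Lambda k}T\Big).$$
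By the choice of $\Lambda$, both this quantity and the bias are at most $C\big(\sigma(k/T)^{1/s'}+I_n^{1/p}k/T\big)$. Substitute into (3.3) and use $T^{-1/\nu}\le T^{-1/q}+(k/T)^{1/s'}$. ∎

Take $n=\lfloor N_{\rm init}\rfloor+1$. By (2.7), the error is at most $\epsilon$ once
$$T\ge C\big(N_{\rm det}+S^q+[1+(\epsilon_L/\epsilon)^{1/p}+S^{s'}]k\big).$$
The algorithm makes $m(n+1)+T$ queries, which proves the upper bound in Theorem 1.1(c). As $\epsilon\to0$, $Q$ grows like $\epsilon^{-1/p}$, while $S^{s'}=(\epsilon_\sigma/\epsilon)^{s'/p}$ with $s'\ge2$. So for $\sigma>0$ we have $Q\le S^{s'}$ below a threshold that does not involve $\delta$.

## 4. Lower Complexity Bounds

Assume $R\ge4R_\epsilon$ and $\delta\le1/8$, and let $N$ denote the oracle complexity. Rescale so that $\mu=2^{2-q}$. All instances use
$$\|\cdot\|=\|\cdot\|_q,\qquad\mathcal X=\{x:\|x\|_q\le R\},\qquad u_0=0,\qquad H(x)=\tfrac1q\|x\|_q^q\ \text{ on }\mathcal X.$$
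Integrating the standard inequality $(|u|^{q-2}u-|v|^{q-2}v)(u-v)\ge2^{2-q}|u-v|^q$ shows that $H$ is $(\mu,q)$-uniformly convex. Every loss below is convex and weakly smooth on all of $\mathbb R^d$, so (2.1) holds. By (2.3) and $q^{1/q}<2$,
$$\Psi(x)-\Psi^\star\le\epsilon\quad\Longrightarrow\quad\|x-x^\star\|_q<2R_\epsilon.\tag{4.1}$$

### 4.1. Deterministic Lower Complexity Bounds

Here the oracle is exact and may also return function values. The algorithm may be randomized.

Call a differentiable $f:\mathbb R^m\to\mathbb R$ an *$\eta$-chain* if, for each $i\le m$, it agrees on the open set $\{x:|x_j|<\eta\text{ for all }j\ge i\}$ with a differentiable function $f_i$ of $x_1,\dots,x_i$ alone.

**Lemma 4.1.** *Let $f$ be an $\eta$-chain and $d\ge m+2m^2(R/\eta)^q$. For any algorithm with fewer than $m$ queries, there are distinct indices $J_1,\dots,J_m$ such that, on $F(x)=f(x_{J_1},\dots,x_{J_m})$, the output satisfies $|\hat x_{J_m}|<\eta$ with probability at least $1/2$.*

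*Proof.* Pad the run so that the output is its $m$-th point, and choose distinct indices uniformly at random. Consider the modified run in which query $i$ is answered using $f_i(x_{J_1},\dots,x_{J_i})$.

In this run, the $i$-th point depends only on the algorithm's seed and $J_1,\dots,J_{i-1}$. It has at most $(R/\eta)^q$ coordinates of magnitude at least $\eta$. For $j\ge i$, the index $J_j$ is among them with probability at most $(R/\eta)^q/(d-m)$.

With probability at least $1/2$, this happens for no pair $i\le j$. The modified and true runs then coincide, and $|\hat x_{J_m}|<\eta$. Averaging gives a fixed choice of indices. ∎

**Theorem 4.2.** *$N\ge N_{\rm init}-C$.*

The idea is to reverse the warm-up. In units of $R_L$, a coordinate of size $r$ pulls the next one to size about $r^\theta$, and each query uncovers one more coordinate.

*Proof.* Let $m=\lfloor N_{\rm init}-C_4\rfloor$ for a large constant $C_4$. We may assume $m\ge1$. Set $\eta=\max\{R_L,R_\epsilon\}$ and $L_i=2^{i-m-3}L$. Define, backwards in $i$,
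$$r_m=3\eta,\qquad A_i=\sum_{j\ge i}r_j^{q-1},\qquad r_{i-1}=r_i+2\eta+(A_i/L_i)^{1/(\kappa-1)},$$
and let
$$f(x)=-A_1x_1+\sum_{i=2}^m\frac{L_i}\kappa(x_{i-1}-x_i-2\eta)_+^\kappa.$$

This convex function is an $\eta$-chain, since the terms of index greater than $i$ vanish when $|x_j|<\eta$ for all $j\ge i$. The map $t\mapsto t_+^{\kappa-1}$ is $(\kappa-1)$-Hölder with constant one. Hence
$$D^f(x,y)\le\frac1\kappa\sum_iL_i(2\|x-y\|_q)^\kappa\le\frac L\kappa\|x-y\|_q^\kappa.$$
At $r=(r_1,\dots,r_m)$ we have $\partial_if(r)=-A_i+A_{i+1}=-r_i^{q-1}$, with $A_{m+1}=0$. So $r$ minimizes $f+\frac1q\|\cdot\|_q^q$ on $\mathbb R^m$.

We check that $r$ is feasible. Put $b_j=\ln(r_{m-j}/R_L)>0$. Using $A_{m-j}\le(j+1)r_{m-j}^{q-1}$ and $L=\mu R_L^{q-\kappa}$, the recursion gives
$$b_{j+1}\le b_j/\theta+C(j+1).$$
Since $\sum_j(j+1)\theta^{j+1}<\infty$, we get $\theta^jb_j\le b_0+C$, where $b_0=\ln3+\ln_+(R_\epsilon/R_L)$. Thus
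$$\ln\frac{\|r\|_q}{R_L}\le\ln m+b_{m-1}\le C\theta^{-m}\Big(1+\ln_+\frac{R_\epsilon}{R_L}\Big)\le C\theta^{C_4}\Big(1+\ln_+\frac R{R_L}\Big).$$
For large $C_4$, the inequality $N_{\rm init}\ge C_4$ forces $\ln(R/R_L)\ge1$, and the right side is at most $\ln(R/R_L)$. So $\|r\|_q\le R$.

Apply Lemma 4.1. The minimizer of the embedded problem has $x^\star_{J_m}=3\eta$. With fewer than $m$ queries, the output is farther than $2\eta\ge2R_\epsilon$ from it with probability at least $1/2$. By (4.1), $N\ge m$. ∎

A bound of the next order is proved in [2]. We include a proof, based on the smoothing of [19], to cover randomized algorithms and our full parameter range.

**Theorem 4.3.** *$N\ge\lfloor cN_{\rm det}\rfloor$.*

*Proof.* We first show that $\omega=c_0L\|\cdot\|_q^\kappa$, with $c_0=1/(6q)$, is $(L,\kappa)$-weakly smooth. The Bregman divergence of $\|\cdot\|_q^2$ between $x+v$ and $x$ is at most $(q-1)\|v\|_q^2$ [23, Chapter 5]. If $\|v\|_q\le\|x\|_q$, concavity of $t^{\kappa/2}$ then bounds the divergence of $\|\cdot\|_q^\kappa$ by $(q-1)\|v\|_q^\kappa$. Otherwise, the triangle inequality bounds it by $(2^\kappa+\kappa)\|v\|_q^\kappa$. Both bounds are at most $3q\|v\|_q^\kappa$, as required.

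Let $m=\lfloor cN_{\rm det}\rfloor$, which we may assume positive. Set
$$\eta=\Big(\frac{2\epsilon}{c_0Lm}\Big)^{1/\kappa},\qquad A=c_0L\eta^{\kappa-1},\qquad b_j=4(2m-j)\eta,$$
so that $Am\eta=2\epsilon$. Define
$$\phi_i(x)=A\max_{j\le i}(b_j-x_j),\qquad f_i(x)=\min_w\{\phi_i(x-w)+\omega(w)\},\qquad f=f_m.$$
Each $f_i$ is convex and depends only on $x_1,\dots,x_i$. If $w$ attains the minimum, then $f_i(x+v)\le f_i(x)+\omega(w+v)-\omega(w)$. So $f_i$ is differentiable and $(L,\kappa)$-weakly smooth. Comparing with $w=0$ gives $\omega(w)\le A\|w\|_q$, that is, $\|w\|_q\le\eta$. In particular, $\phi_m-A\eta\le f\le\phi_m$.

Suppose $|x_j|<\eta$ for all $j\ge i$, and $\|w\|_q\le\eta$. The offsets $b_j$ decrease by $4\eta$, so at $x-w$ the $i$-th affine piece dominates all later ones. Hence $f(x)=f_i(x)$, and $f$ is an $\eta$-chain.

The inequality $m(8m\eta)^q\le\epsilon$ is equivalent to $m^{q\kappa+\kappa-q}\le c'L^q\epsilon^{\kappa-q}$ for a constant $c'$, so it holds when $c$ is small. Then $\|b\|_q^q\le\epsilon\le R^q$, and evaluating at $b$ gives $\Psi^\star\le\epsilon$. On the other hand, $|x_m|<\eta$ implies $f(x)\ge A(4m-2)\eta\ge4\epsilon$. Lemma 4.1 gives $N\ge m$. ∎

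### 4.2. Stochastic Lower Complexity Bounds

**Theorem 4.4.** *Under Assumption 2, $N\ge c\,(1+S^q+(S^2+S^p)k)$. Under Assumption 1, $N\ge c\,(1+S^q+S^{s'}k)$.*

All instances are linear, and their oracle answers do not depend on the query. The term $S^q$ comes from high dimension, and the confidence terms from dimension one. We use $\sigma=\mu R_\epsilon^{q-1}S$.

*Proof.* *The term $S^q$.* Let $d=\lfloor cS^q\rfloor$, assumed positive, and $\beta=(4R_\epsilon)^{q-1}d^{-1/p}$. For small $c$ we have $\beta d\le\sigma/4$. Draw $\xi\in\{\pm1\}^d$ uniformly and set $F(x)=-\beta\langle\xi,x\rangle$. Then $x^\star=4R_\epsilon d^{-1/q}\xi\in\mathcal X$.

The oracle returns $-\beta d\,\xi_ie_i$ for a uniformly random $i$. Its noise has norm at most $\sigma/2$, so both assumptions hold. After at most $d/2$ queries, at least $d/2$ signs are unseen and conditionally uniform. By symmetry, with probability at least $1/2$, at least $d/4$ coordinates satisfy $\xi_i\hat x_i\le0$. Then $\|\hat x-x^\star\|_q\ge4^{1-1/q}R_\epsilon\ge2R_\epsilon$. By (4.1), $N>d/2$.

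*Reduction to testing.* Now let $d=1$ and $F_\pm(x)=\pm\beta x$, with $\beta=(2R_\epsilon)^{q-1}$. The minimizers are $\mp2R_\epsilon$. By (4.1), no point is an $\epsilon$-solution of both problems, so $N\ge1$.

Assume $\sigma>0$, so that $\beta/\sigma=C/S$. Let $P_\pm$ be the laws of one oracle answer, and $\alpha=\int\sqrt{dP_+dP_-}$. The two-point testing bound and Cauchy–Schwarz give
$$2\delta\ge\int\min\{dP_+^{\otimes N},dP_-^{\otimes N}\}\ge\tfrac12\alpha^{2N}.$$
Since $\delta\le1/8$, this implies
$$N\ln(1/\alpha)\ge k/6.\tag{4.2}$$

*Light tails.* Let $\zeta$ have density proportional to $e^{-\varphi}$, where $\varphi(u)=(1+u^2)^{p/2}$. The oracle returns $\pm\beta+c_1\sigma\zeta$. For a small constant $c_1$, both assumptions hold. Put $h=\beta/(c_1\sigma)=C/S$. Concavity of $t^{p/2}$ gives
$$\tfrac12\big[\varphi(u+h)+\varphi(u-h)\big]\le(1+u^2+h^2)^{p/2}\le\varphi(u)+\min\{h^2,h^p\}.$$
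Hence $\ln(1/\alpha)\le\min\{h^2,h^p\}$, and (4.2) gives $N\ge c(S^2+S^p)k$.

*Heavy tails.* Let $\pi=(2\beta/\sigma)^{s'}$. If $\pi>1/2$, then $S\le C$, so $S^{s'}\le CS^2$ and the previous instance suffices. Otherwise, the oracle returns $\pm\beta/\pi$ with probability $\pi$, and $0$ with probability $1-\pi$. Its $L^s$ norm is $\sigma/2$, so Assumption 1 holds. Here $\alpha=1-\pi\ge e^{-2\pi}$, and (4.2) gives $N\ge k/(12\pi)\ge cS^{s'}k$.

The maximum of these bounds is at least their average, which proves the theorem. ∎

An exact oracle satisfies both noise assumptions. Taking the maximum of the bounds in Theorems 4.2–4.4 therefore gives every lower bound in Theorem 1.1, and completes its proof.

## Appendix A. Concentration inequalities

**Lemma A.1.** *Let $M_T=\sum_{t=1}^Td_t$ be a sum of real martingale differences, and let $u>0$.*

*(i) For $1\le r\le2$, $\mathbb E|M_T|^r\le2\sum_t\mathbb E|d_t|^r$.*

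*(ii) If $\mathbb E_{t-1}e^{|d_t|^p}\le2$ for all $t$, then $M_T/T\le C[(u/T)^{1/2}+(u/T)^{1/p}]$ with probability at least $1-e^{-u}$.*

*(iii) If $|d_t|\le b$ and $\mathbb E_{t-1}d_t^2\le v$ for all $t$, then $M_T\le\sqrt{2Tvu}+bu$ with probability at least $1-e^{-u}$.*

*Proof.* Part (i) is the von Bahr–Esseen inequality [24], and part (iii) is Freedman's inequality [25]. Part (ii) is also standard, and we follow the argument of [1, Appendix C].

For $0<\lambda\le1$, the bounds $e^x\le1+x+x^2e^{|x|}$ and $w^2e^w\le Ce^{w^p}$ for $w\ge0$ give $\mathbb E_{t-1}e^{\lambda d_t}\le1+C\lambda^2$. For $\lambda>1$, the bound $\lambda w\le\lambda^q+w^p$ gives $\mathbb E_{t-1}e^{\lambda d_t}\le2e^{\lambda^q}$. So $\ln\mathbb E_{t-1}e^{\lambda d_t}\le C(\lambda^2+\lambda^q)$ for all $\lambda>0$.

By Chernoff's bound, with probability at least $1-e^{-u}$,
$$\frac{M_T}T\le C(\lambda+\lambda^{q-1})+\frac u{T\lambda}.$$
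Take $\lambda=(u/T)^{1/2}$ if $u\le T$, and $\lambda=(u/T)^{1/q}$ otherwise. ∎
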